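# AN ISOMORPHIC OBSTRUCTION TO THE STRONG CONVERGENCE OF ALTERNATING AND FARTHEST BREGMAN PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be an even, strongly coercive convex function on a real reflexive Banach space $E$ that is bounded, uniformly convex and uniformly Fréchet differentiable on bounded sets. We prove that if alternating Bregman projections converge strongly for every pair of closed linear subspaces, then $E$ has type $2-\varepsilon$ and cotype $2+\varepsilon$ for all $0<\varepsilon<1$. In particular, on infinite-dimensional Lebesgue, Sobolev and Schatten spaces with exponent $p\ne2$, no such $f$ restores von Neumann's theorem. The result is applied to extragradient methods for equilibrium problems. It also gives the same necessary condition for convergence of the alternating algorithm in uniformly convex, uniformly smooth spaces, and of the $X$-greedy algorithm in the separable ones. Examples show that the conclusion cannot be improved to type 2 or to cotype 2.

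**Keywords.** Alternating Bregman projections; Equilibrium problems; Greedy algorithms; Hybrid methods; Type and cotype.

## 1. Introduction

Let $E$ be a real reflexive Banach space, and let $(C_i)$ be a finite family of closed convex subsets of $E$. We consider the problem:
$$\text{Find } x^*\in\Omega:=\bigcap_i C_i. \tag{1.1}$$

In 2022, Jantakarn and Kaewcharoen [10] studied (1.1) when each $C_i$ is either a fixed point set or the solution set of an equilibrium problem for a bifunction $G_i$. Following Eskandani et al. [6], they fix a Bregman distance $D_f$, compute one candidate for each bifunction, and keep the farthest:
$$\begin{cases} y_n^i=\arg\min_y\{\lambda_nG_i(x_n,y)+D_f(y,x_n)\},\\ z_n^i=\arg\min_y\{\lambda_nG_i(y_n^i,y)+D_f(y,x_n)\},\\ i_n\in\arg\max_i D_f(z_n^i,x_n),\quad \bar z_n=z_n^{i_n}.\end{cases} \tag{1.2}$$
To obtain strong convergence, they end each iteration with a hybrid step, which projects $x_0$ onto an intersection of two half-spaces. The function $f$ is left to the user. Can a good choice of $f$ make the hybrid step unnecessary?

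For general convex sets, Hundal [9] showed that uncorrected projections can fail even in Hilbert space. Linear problems behave better there. Von Neumann [21] proved that alternating projections onto two closed subspaces converge strongly, and Jones [11] proved strong convergence of the farthest rule for hyperplanes through the origin. The basic test case is therefore
$$x_{n+1}=proj^f_{C_{n\bmod 2}}x_n, \tag{1.3}$$
where $C_0,C_1$ are closed linear subspaces.

When $f$ is a power of the norm, (1.3) is dual to the alternating algorithm
$$r_{n+1}=r_n-P_{M_{n\bmod 2}}r_n, \tag{1.4}$$
where $P_M$ is the metric projection onto a subspace $M$. In 1965, Stiles [19] conjectured that (1.4) converges in every uniformly convex and uniformly smooth space. In 1979, Deutsch [4] proved this when $M_0+M_1$ is closed and asked whether closedness is needed. Pinkus [15] extended his theorem to finitely many subspaces. In 2020, Bargetz and Medjic [1] obtained rates through (1.3) and recorded Deutsch's question as open.

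The farthest rule for hyperplanes is dual to the $X$-greedy algorithm. Temlyakov [20] asked in which Banach spaces this algorithm converges for all dictionaries. Livshits [12] constructed a smooth space in which it fails. Ganichev and Kalton [7] proved convergence of the different, dual greedy algorithm in $L_p$. The $X$-greedy question in $L_p$ is posed in [5].

A counterexample for one norm would leave open the possibility of changing the norm, or the function $f$. We show that the obstruction lies in the isomorphism class of the space. Suppose that $E$ fails to have type $2-\varepsilon$ or cotype $2+\varepsilon$ for some $0<\varepsilon<1$. Then, for **every** even $f$ with the regularity of Assumption 2.1, some orbit of (1.3) has no strongly convergent subsequence (Theorem 3.9). Section 4 applies this to (1.2), to (1.4) and to the $X$-greedy algorithm. Section 5 gives non-Hilbertian spaces in which convergence holds.

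The difficulty is that an orbit of (1.3) must satisfy infinitely many exact orthogonality relations, while $E^*$ is only known to contain approximate finite-dimensional copies of $\ell_p$. We solve the relations in a model space and then make them exact in $E^*$ by a Borsuk–Ulam argument. The idea of moving an orbit through infinitely many directions with summable losses comes from Hundal [9]. The model space comes from the spreading models of Brunel and Sucheston [3] and the stabilization principle of [14].

## 2. Preliminaries

For a differentiable convex function $f:E\to\mathbb R$, put
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
The minimizer of $D_f(\cdot,x)$ on a closed convex set $C$ is denoted by $proj_C^fx$.

**Assumption 2.1.** The function $f:E\to\mathbb R$ is convex and even, $f(0)=0$, and $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. On bounded sets, $f$ is bounded, uniformly convex and uniformly Fréchet differentiable.

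This holds for $\|\cdot\|^s/s$ with $s>1$ and any equivalent uniformly convex, uniformly smooth norm. Put $X=E^*$ and $\Phi=f^*$. Then $\Phi$ satisfies Assumption 2.1 on $X$, we have $\nabla\Phi=(\nabla f)^{-1}$, and both gradients are uniformly continuous on bounded sets [22, Section 3.6]. If $C$ is a closed linear subspace, then
$$z=proj^f_Cx\iff z\in C\text{ and }\nabla f(x)-\nabla f(z)\text{ vanishes on }C. \tag{2.1}$$
In this case $D_f(w,x)=D_f(w,z)+D_f(z,x)$ for all $w\in C$.

**Definition 2.2.** A Banach space is *nearly Hilbertian* if it has Rademacher type $2-\varepsilon$ and cotype $2+\varepsilon$ for every $0<\varepsilon<1$.

This property is invariant under isomorphism. A space containing $\ell_p$ for some $p\ne2$ does not have it.

**Lemma 2.3.** *Under Assumption 2.1, $E$ is nearly Hilbertian if and only if $X$ is. If they are not, there are $p\in(1,\infty)\setminus\{2\}$ and linear maps $U_m:\ell_p^m\to X$, $m\ge1$, with $\|w\|\le\|U_mw\|\le2\|w\|$.*

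*Proof.* By [2], $E$ has an equivalent uniformly convex norm. Hence $E$ and $X$ have type greater than 1 and finite cotype. By Pisier's theorem [16], such a space has type $s$ if and only if its dual has cotype $s/(s-1)$. This proves the first assertion.

The Maurey–Pisier theorem [13] states that an infinite-dimensional space contains almost isometric copies of every $\ell_p^m$ when $p$ is the supremum of its types or the infimum of its cotypes. One of these two numbers differs from 2. □

**Lemma 2.4.** [14, Second Stabilization Principle] *Given $L,\tau>0$ and $m\ge1$, there is $n$ with the following property. Every $L$-Lipschitz real function on $\ell_p^n$ has oscillation less than $\tau$ on the unit sphere of some $m$-dimensional block subspace.*

Such a block subspace is isometric to $\ell_p^m$.

The next lemma combines Brouwer's theorem with the Borsuk–Ulam theorem for products of spheres; compare Ramos [17]. Signs $\sigma\in\{\pm1\}^J$ act on $\mathbb S=\prod_{j=1}^J\mathbb S^{m_j}$ by $(\sigma y)_j=\sigma_jy_j$. We write $\sigma^A=\prod_{j\in A}\sigma_j$.

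**Lemma 2.5.** *Let $\mathbb B$ be a compact box centred at $0$ in a Euclidean space. For $1\le j\le J$ and $1\le l\le m_j$, let $g_{jl}:\mathbb S\times\mathbb B\to\mathbb R$ be continuous and satisfy*
$$g_{jl}(\sigma y,t)=\sigma^{A_{jl}}g_{jl}(y,t),\qquad\text{where }\max A_{jl}=j.$$
*Let $h:\mathbb S\times\mathbb B\to\operatorname{int}\mathbb B$ be continuous, with $h(\sigma y,t)=h(y,t)$. Then there is a point at which all $g_{jl}$ vanish and $h(y,t)=t$.*

*Proof.* The map $((g_{jl}),t-h)$ is a section of a vector bundle over $(\mathbb S/\{\pm1\}^J)\times\mathbb B$ whose rank equals the dimension of the base. Write $y_j=(y_{j0},\dots,y_{jm_j})$. Join this section linearly to the section with components
$$y_{jl}\prod_{i\in A_{jl}\setminus\{j\}}y_{i0}\qquad\text{and}\qquad t.$$
The homotopy has no zeros with $t\in\partial\mathbb B$. By induction on $j$, the second section vanishes only when $t=0$ and every $y_j=(\pm1,0,\dots,0)$. This is a single transversal zero in the quotient. Homotopy invariance of the mod 2 intersection number [8] gives a zero of the first section. □

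## 3. Main Results

Let Assumption 2.1 hold, and let $(C_i)$ be a finite family of closed linear subspaces of $E$.

**Algorithm 3.1.** Choose $x_0\in E$ and compute
$$\begin{cases} z_n^i=proj^f_{C_i}x_n,\\ i_n\in\arg\max_iD_f(z_n^i,x_n),\\ x_{n+1}=z_n^{i_n}.\end{cases}$$

For two subspaces, this is alternating projection after the first step. By (2.1), it will suffice to find a sequence $(r_n)$ in $X$ with no convergent subsequence such that
$$G(n,k)=G(n,k+1)\quad\text{whenever $n+k$ is odd},\qquad G(n,k):=\langle\nabla\Phi(r_n),r_k\rangle. \tag{3.1}$$

In the rest of this section, $E$ is not nearly Hilbertian and $p$ is given by Lemma 2.3. Put
$$p'=\frac p{p-1},\qquad\gamma=\Big|\frac12-\frac1p\Big|,\qquad\psi(t)=|t|^{p-1}\operatorname{sgn}t.$$
The map $\psi$ acts coordinatewise on vectors. The letter $K$ denotes constants depending only on $p$.

Lemma 3.2 constructs the model space. Lemmas 3.3–3.7 solve (3.1) in the model, and Lemma 3.8 transfers the solution to $X$.

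**Lemma 3.2.** *There is a convex, coercive $C^1$ function $F:\mathbb R^3\to\mathbb R$, even in each variable, such that:*

*(i) $F(0)=0$, $F(s,t,0)=F(0,s,t)$, and $\partial_iF(a)>0$ whenever $a_i>0$;*

*(ii) given $R>0$, integers $d_j\ge1$ and numbers $\tau_j>0$, there are linear maps $T_j:\ell_p^{d_j}\to X$ with $\|T_j\|\le2$ and*
$$|\Phi(T_jw+T_{j+1}w')-F(\|w\|,\|w'\|,0)|\le\tau_j\qquad(\|w\|,\|w'\|\le R).$$

*Proof.* Let $X_0$ be a separable closed subspace containing the ranges of all $U_m$. A *refinement* of $(U_m)$ is a sequence $(U_{n_m}\iota_m)$, where $n_m$ increases and $\iota_m:\ell_p^m\to\ell_p^{n_m}$ is a linear isometric embedding.

Let $H:X_0\times\mathbb R^s\to\mathbb R$ be Lipschitz on bounded sets. Apply Lemma 2.4 repeatedly to the functions $w\mapsto H(v+tU_nw,a)$, with $(v,t,a)$ running through a countable dense set. A diagonal argument gives a refinement along which
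$$H'(v,t,a)=\lim_{m\to\infty}H(v+tU_mw_m,a)$$
exists and does not depend on the unit vectors $w_m\in\ell_p^m$. By the Lipschitz bound, this holds for all $(v,t,a)$, uniformly on compact sets and uniformly in $w_m$. The function $H'$ is Lipschitz on bounded sets, is even in $t$, and is unchanged by further refinement.

Set $H_0=\Phi$, $H_{i+1}=H_i'$ and $F=H_3(0,\cdot)$. Then $F(s,t,0)=H_2(0,s,t)=F(0,s,t)$.

The function $F$ is an iterated limit of functions $a\mapsto\Phi(a_1z_1+a_2z_2+a_3z_3)$ with $1\le\|z_i\|\le2$. These functions are convex. On each bounded set, they have equicontinuous gradients and a common modulus of convexity in each variable. Hence $F$ is convex, $C^1$, and strictly convex in each variable. Together with evenness, this gives coercivity and (i).

For (ii), choose the $T_j$ successively as restrictions of $U_m$ with $m$ so large that
$$|H_1(T_jw,t)-H_2(0,\|w\|,t)|\le\tau_j/2,\qquad|\Phi(v+T_jw)-H_1(v,\|w\|)|\le\tau_{j-1}/2.$$
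Here $\|w\|,|t|\le R$, and $v$ ranges over the image under $T_{j-1}$ of the ball of radius $R$, which is compact. The first estimate for $j$ and the second for $j+1$ give (ii). □

The *Gram matrix* of vectors $v_n\in\ell_p^d$ is $\langle\psi v_n,v_k\rangle$. We say that a matrix $B$ *has cost* $(c_n)$ if, for every finite index set $\Lambda$, there are $d$ and vectors $v_n\in\ell_p^d$, $n\in\Lambda$, with
$$\langle\psi v_n,v_k\rangle=B(n,k)\quad(n\ne k),\qquad\|v_n\|^p\le c_n.$$
The diagonal of $B$ plays no role here, and random variables on a finite probability space may serve as the $v_n$. By taking $\ell_p$-sums, costs add and scale with positive multiples. Tensor products multiply Gram matrices entrywise.

For a finite rectangle $Q=I\times J$, let $\|\cdot\|_Q$ be the norm on matrices whose unit ball is the convex hull of the matrices $\alpha_n\beta_k$ with $|\alpha_n|,|\beta_k|\le1$. This norm dominates every entry and is submultiplicative for entrywise products. The constant matrix 1 and the indicator of $\{n+k\text{ odd}\}$ have norm at most 1.

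**Lemma 3.3.** *If $S$ is finite and $R$ is supported in $S\times S$, then $R$ has cost $K\|R\|_{S\times S}\mathbf 1_S$.*

*Proof.* It suffices to treat $R(n,k)=\alpha_n\beta_k$ with $|\alpha_n|,|\beta_k|\le1$. Let $\xi$ equal $2$ with probability $1/3$ and $-1$ otherwise. Then $\mathbb E\xi=0$, while $\mathbb E\psi(\xi)=(2^{p-1}-2)/3\ne0$.

For $n\in S$, let $v_n$ equal $2\beta_n$ with probability $1/2$, and a copy of $t_n\xi$ otherwise. Then $\mathbb Ev_n=\beta_n$, and we can choose $|t_n|\le K$ so that $\mathbb E\psi(v_n)=\alpha_n$. Take these variables independent, and put $v_n=0$ outside $S$. □

When the rows and columns are separated, the cost can be made much smaller than the entries.

**Lemma 3.4.** *Let $I,J$ be disjoint finite sets, and let $\chi:\mathbb Z\to[0,1]$ have finite support. If $p>2$, suppose that $\chi=1$ on $I$ and $\chi=0$ on $J$; if $p<2$, suppose the reverse. Put $S=I\cup J\cup\operatorname{supp}\chi$. Let $\theta>0$ be sufficiently small in terms of $p$, and let $R$ be supported in $I\times J$ with $\|R\|_{I\times J}\le\theta^{1-\gamma}$. Then*
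$$\psi(\chi_n)\chi_k+R(n,k)\quad\text{has cost}\quad\chi_n^p+K\theta\mathbf 1_S(n).$$

*Proof.* Replacing $v_n\in\ell_p^d$ by $\psi v_n\in\ell_{p'}^d$ transposes the Gram matrix and preserves the cost. We may therefore assume $p>2$, so that $1-\gamma=1/2+1/p$. By convexity, we may also assume $R(n,k)=\theta^{1-\gamma}\alpha_n\beta_k$ with $|\alpha_n|,|\beta_k|\le1$.

Put $h_k=\theta^{1/p}\beta_k$ on $J$ and $h=0$ outside $I\cup J$. On $I$, choose $|h_n|\le K\theta^{1/2}$ so that
$$\tfrac12\big(\psi(1+h_n)-\psi(1-h_n)\big)=\theta^{1/2}\alpha_n.$$
For a single random sign $\sigma$, let $v_n=\chi_n+\sigma h_n$. Then $\mathbb E|v_n|^p\le\chi_n^p+K\theta\mathbf 1_S(n)$. The Gram matrix is
$$a_n\chi_k+b_nh_k,\qquad a_n=\mathbb E\psi(v_n),\quad b_n=\mathbb E\sigma\psi(v_n).$$

The difference $a_n-\psi(\chi_n)$ is $O(\theta)$ on $I$ and zero elsewhere. The matrix $b_nh_k$ equals $R$ on $I\times J$. It is $O(\theta)$ on $I\times I$ and on $J\times J$. On $J\times I$ it is $O(\theta^{1/p'+1/2})$, which is also $O(\theta)$. The unwanted terms are thus four rank-one matrices of size $O(\theta)$ supported in $S\times S$. Lemma 3.3 cancels them. □

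The next lemma will produce the spare mass that pays for such corrections.

**Lemma 3.5.** *There are constants $\kappa$ and $\kappa_1>\kappa_0>0$ such that every finite section of*
$$\kappa+\tfrac12(-1)^{n+k}+\kappa_0\mathbf 1_{k=n}+\kappa_1\mathbf 1_{k=n-1}$$
*is a Gram matrix, including its diagonal.*

*Proof.* Since $p\ne2$, there are $u,v>0$ with $\psi'(u)=100\psi'(v)$. For small $t>0$, put $a=\psi(u+t)-\psi(u)$ and $b=\psi(v+10t)-\psi(v)$. Define
$$S_1=ta,\qquad S_2=10tb,\qquad P=10ta,\qquad P'=tb.$$
After division by $t^2\psi'(v)$, these tend to $100,100,1000,10$ as $t\to0$. Fix $t$ with $P>S_1+S_2+3P'$.

Let $\xi_j$ be independent and uniform on $\{0,1\}$. Put $w_{2j}=u+t\xi_j$ and $w_{2j-1}=v+10t\xi_j$. The sum of the Gram matrices of $(w_n)$ and $(w_{n+1})$ has the form
$$A_0+A_1(-1)^{n+k}+\tfrac14\big((S_1+S_2)\mathbf 1_{k=n}+P\,\mathbf 1_{k=n-1}+P'\,\mathbf 1_{k=n+1}\big).$$
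For every $l$, add a coordinate equal to $(P'/4)^{1/p}(\mathbf 1_{n=l}-\mathbf 1_{n=l+1})$. This removes the extra term at $k=n+1$. It leaves the coefficients
$$\kappa_0=\frac{S_1+S_2+2P'}4\quad\text{at }k=n,\qquad\kappa_1=\frac{P-P'}4>\kappa_0\quad\text{at }k=n-1.$$

All the vectors have the same norm. By Hölder's inequality, the $(n,n-1)$ entry is at most the $(n,n)$ entry. Hence $2A_1\ge\kappa_1-\kappa_0>0$, and we divide the matrix by $2A_1$. □

Put $\delta=\gamma/3$. Partition the integers $n\ge2$ into intervals $I_i=[N_i,N_{i+1})$, where $N_{i+1}=N_i+\lceil N_i^{1-\delta}\rceil$. A *cell* is a rectangle $Q=I_i\times I_j$ with $1/4\le N_i/N_j\le4$, and its *scale* is $N=N_i$. The cell is *near* if $|i-j|\le1$ and *far* otherwise. All asymptotic estimates on cells are uniform as $N\to\infty$.

For any matrix, write $B^+(n,k)=B(n,k+1)$. Let $e_0,e_1,\dots$ be the unit coordinate sequences, and put
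$$b(u)=\sum_{j\ge0}(1-|u-j|)_+\,e_j\qquad(u\ge0).$$

**Lemma 3.6.** *Suppose that*
$$\frac1{n\log^2n}\le\varepsilon_n=o(1/n),\qquad\frac{\varepsilon_{n+1}}{\varepsilon_n}=1+O(1/n). \tag{3.2}$$
*Let $q$ be a matrix, defined on all cells of large scale, with*
$$\|q(n,k)-1+\varepsilon_k\|_Q=o(\varepsilon_N). \tag{3.3}$$
*Then there are $n_0$ and a matrix $B$ on $[n_0,\infty)^2$, with $B(n,n)=1$ and with cost $c_n<1$, having the following property. If $n+k$ is odd, then $B(n,k)=q(n,k)B(n,k+1)$ when $(n,k)$ lies in a cell, and $B(n,k)=B(n,k+1)=0$ otherwise.*

*Proof.* We take $n_0$ to be a large endpoint $N_i$ and use only cells in $[n_0,\infty)^2$. All estimates are uniform in $n_0$.

*Step 1: an approximate solution.* Let $\zeta_n$ be $b(2\log_2n)$ normalized in $\ell_p$, and put $Z(n,k)=\langle\psi\zeta_n,\zeta_k\rangle$. Then $Z(n,k)=0$ unless $1/2<k/n<2$.

Each cell involves boundedly many coordinates of these vectors, and $\|\zeta_{k+1}-\zeta_k\|=O(1/N)$. Therefore
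$$\|Z\|_Q=O(1),\qquad\|Z^+-Z\|_Q=O(1/N). \tag{3.4}$$
On a near cell, $\zeta_n$ varies by $O(N^{-\delta})$ and $\psi\zeta_n$ varies by $O(N^{-\delta\rho})$, where $\rho=\min\{1,p-1\}$. Since the $\zeta_k$ are unit vectors,
$$\langle\psi\zeta_k-\psi\zeta_{k+1},\zeta_{k+1}-\zeta_k\rangle\le\langle\psi\zeta_k,\zeta_{k+1}-\zeta_k\rangle\le0.$$
Split $\psi\zeta_n=(\psi\zeta_n-\psi\zeta_N)+(\psi\zeta_N-\psi\zeta_k)+\psi\zeta_k$. On near cells, this gives
$$\|Z-1\|_Q=o(1),\qquad\|Z^+-Z\|_Q=O(N^{-1-\delta\rho})=o(\varepsilon_N). \tag{3.5}$$

For each far cell $Q=I_i\times I_j$, choose $\chi^Q$ as in Lemma 3.4, with increments $O(N^{\delta-1})$. Take it supported in $I_{i-1}\cup I_i\cup I_{i+1}$ if $p>2$, and in $I_{j-1}\cup I_j\cup I_{j+1}$ if $p<2$. Define
$$W_Q=N^{-\gamma}\log N,\qquad\Gamma(n,k)=\sum_{Q\text{ far}}W_Q\,\psi(\chi_n^Q)\chi_k^Q.$$
Only $O(N^\delta)$ terms meet a given cell. Hence, on every cell,
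$$\|\Gamma\|_Q=o(1),\qquad\|\Gamma^+-\Gamma\|_Q=O(N^{2\delta-\gamma-1}\log N)=o(\varepsilon_N). \tag{3.6}$$
In the same way, $\Gamma(n+1,n+1)-\Gamma(n,n)=o(\varepsilon_n)$.

With the constants of Lemma 3.5, set
$$\begin{aligned}\mu_n&=1-\Gamma(n,n)-(\kappa+\tfrac12+\kappa_1)\varepsilon_n,\\ H(n,k)&=\mu_n^{1/p'}\mu_k^{1/p}+\varepsilon_n^{1/p'}\varepsilon_k^{1/p}\big(\kappa+\tfrac12(-1)^{n+k}\big),\\ \widetilde B&=ZH+\Gamma.\end{aligned}$$
Products are entrywise. We have $\widetilde B(n,n)=1-\kappa_1\varepsilon_n$, and $\widetilde B(n,k)=0$ unless $1/2<k/n<2$. Moreover, $\|H-1\|_Q=o(1)$ and $\mu_{n+1}-\mu_n=o(\varepsilon_n)$. Consequently,
$$\big\|\mathbf 1_{n+k\text{ odd}}\big(H^+-H-\varepsilon_n^{1/p'}\varepsilon_k^{1/p}\big)\big\|_Q=o(\varepsilon_N). \tag{3.7}$$

*Step 2: the residual.* Let $R=\mathbf 1_{n+k\text{ odd}}(q\widetilde B^+-\widetilde B)$ on the cells, and let $R=0$ elsewhere. We have
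$$q\widetilde B^+-\widetilde B=(q-1)\widetilde B^++Z(H^+-H)+(Z^+-Z)H^++(\Gamma^+-\Gamma).$$
By (3.3), (3.4), (3.6) and (3.7), $\|R\|_Q=O(1/N)$ on every cell.

On a near cell, restrict attention to the entries with $n+k$ odd. By (3.3) and (3.5)–(3.7), the first term is $-\varepsilon_N$, the second is $+\varepsilon_N$, and the last two are zero, all up to errors of norm $o(\varepsilon_N)$. Thus $\|R\|_Q=o(\varepsilon_N)$ on near cells.

Define $B(n,n)=1$, $B(n,n-1)=q(n,n-1)$, and $B=\widetilde B+R$ at all other entries. The required relations then hold by construction.

*Step 3: the cost.* We write $B$, off its diagonal, as a sum of four matrices.

First, let $(w_n)$ be given by Lemma 3.5. Off the diagonal, the vectors $\zeta_n\otimes(\mu_n^{1/p}\oplus\varepsilon_n^{1/p}w_n)$ have Gram matrix $ZH$ plus an additional term $\kappa_1\varepsilon_n(1+o(1))$ at each entry $(n,n-1)$. Their cost is
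$$\mu_n+(\kappa+\tfrac12+\kappa_0)\varepsilon_n.$$

Second, on each far cell we have $\|R\|_Q\le(\log N)/N=W_Q\theta^{1-\gamma}$ with $\theta=1/N$. Apply Lemma 3.4 to $R|_Q/W_Q$, multiply by $W_Q$, and sum over the far cells. The matrix $\Gamma$ plus the far part of $R$ has cost
$$\Gamma(n,n)+O(n^{\delta-\gamma-1}\log n)=\Gamma(n,n)+o(\varepsilon_n).$$

Third, each index belongs to boundedly many near cells. By Lemma 3.3, the near part of $R$ has cost $o(\varepsilon_n)$.

Finally,
$$B(n,n-1)-(\widetilde B+R)(n,n-1)=q(n,n-1)\kappa_1\varepsilon_n.$$
The first matrix already supplies this amount, up to $o(\varepsilon_n)$. Lemma 3.3, applied to each of these entries separately, supplies the remainder at cost $o(\varepsilon_n)$.

The total cost is $1-(\kappa_1-\kappa_0)\varepsilon_n+o(\varepsilon_n)$, which is less than 1 once $n_0$ is large. □

Let $a$ be a sequence supported on at most two consecutive integers. We define $F(a)$ and $\nabla F(a)$ using any three consecutive coordinates that contain the support. By Lemma 3.2(i) and evenness, the choice does not matter, and $\nabla F(a)$ has the same support as $a$.

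**Lemma 3.7.** *There are nonnegative sequences $a(n)$, $n\ge n_0$, and a matrix $B$ with $B(n,n)=1$ and cost $c_n<1$, such that:*

*(i) the support $\Sigma_n$ of $a(n)$ consists of one or two consecutive integers, $\Sigma_n\cap\Sigma_{n+1}\ne\emptyset$, and $\min\Sigma_n\to\infty$;*

*(ii) $1/2\le F(a(n))\le1$;*

*(iii) the matrix $G^0(n,k)=\langle\nabla F(a(n)),a(k)\rangle B(n,k)$ satisfies $G^0(n,k)=G^0(n,k+1)$ whenever $n+k$ is odd.*

*Proof.* Put $\nu(a)=\nabla F(a)/\langle\nabla F(a),a\rangle$. Let $\omega$ be a concave nondecreasing modulus of continuity for $\nabla F$ on $\{F\le1\}$ and for $\nu$ on $\{1/2\le F\le1\}$.

Choose a nonincreasing 1-Lipschitz function $V:[0,\infty)\to(0,1]$, tending to zero, with $\omega(V(u))\le e^{-2u}$. Starting from $u_2=0$, define
$$V_n=V(u_n),\qquad u_{n+1}=u_n+\frac{V_n}n,\qquad\varepsilon_n=\frac{V_ne^{-u_n}+\log^{-2}n}n.$$
Then $u_n\to\infty$, since otherwise $V_n$ would be bounded below and the harmonic series would force $u_n\to\infty$. Conditions (3.2) hold. Also $\sum\varepsilon_n<\infty$, by comparison with $\int_0^\infty e^{-u}du$ and $\sum 1/(n\log^2n)$.

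Put $h_n=V_n+n\varepsilon_n$. Then $h_n\to0$, $h_{n+1}/h_n=1+O(1/n)$, and
$$h_n\omega(h_n)=o(n\varepsilon_n). \tag{3.8}$$
Indeed, (3.8) is clear when $V_n\le n\varepsilon_n$. Otherwise, its left side is at most $4V_ne^{-2u_n}$.

Start at a large index with $F=1$, and define $a(n)=\rho_nb(u_n)$, $\rho_n>0$, by
$$F(a(n+1))=F(a(n))-\varepsilon_n\langle\nabla F(a(n)),a(n)\rangle. \tag{3.9}$$
Since $\sum\varepsilon_n<\infty$, a sufficiently late start gives (ii). Statement (i) is immediate. On $\{1/2\le F\le1\}$, the radial derivative of $F$ is bounded below, and $F$ is Lipschitz on bounded sets. Hence $\|a(n+1)-a(n)\|=O(h_n/n)$.

On a cell of large scale, all the relevant vectors lie in three consecutive coordinates and differ by $O(h_N)$. Put $Y(n,k)=\langle\nu(a(n)),a(k)\rangle$. Then $\|Y-1\|_Q=o(1)$, so $\|1/Y-1\|_Q=o(1)$ by submultiplicativity. From (3.8) and (3.9),
$$\langle\nu(a(k)),a(k+1)-a(k)\rangle=-\varepsilon_k+o(\varepsilon_k).$$
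Replacing $\nu(a(k))$ by $\nu(a(n))$ changes this matrix by $O(\omega(h_N)h_N/N)=o(\varepsilon_N)$ in the norm $\|\cdot\|_Q$. Thus $q=Y^+/Y$ satisfies (3.3), and Lemma 3.6 gives $B$ and (iii). □

**Lemma 3.8.** *Let $(\varphi_l)$ be any sequence in $X$. There is a bounded sequence $(r_n)_{n\ge n_0}$ in $X$ satisfying (3.1) and*
$$\Phi(r_n)\ge\tfrac14,\qquad G(n,k)=0\ \text{ if }\Sigma_n\cap\Sigma_k=\emptyset,\qquad\langle\nabla\Phi(r_n),\varphi_l\rangle=0\ \text{ if }l\le n.$$

*Proof.* Call $n,k$ *linked* if $\Sigma_n\cap\Sigma_k\ne\emptyset$. Each index is linked to finitely many others. For linked indices, Lemma 3.2(i) gives
$$\pi_{nk}:=\langle\nabla F(a(n)),a(k)\rangle>0.$$
For unlinked indices, $G^0(n,k)=0$. Let $\Lambda_j$ be the finite set $\{n:j\in\Sigma_n\}$.

*Step 1: control parameters.* Introduce a parameter $t_{nk}\in[-\eta_{nk},\eta_{nk}]$ for each linked ordered pair with $n\ne k$, and put $t_{nn}=0$. For sufficiently small $\eta_{nk}>0$, we claim that there are unit vectors $\xi_n^j(t)\in\ell_p^{d_j}$, $n\in\Lambda_j$, continuous in $t$, with
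$$\langle\psi\xi_n^j(t),\xi_k^j(t)\rangle=B(n,k)+t_{nk}\qquad(n,k\in\Lambda_j). \tag{3.10}$$

To see this, fix vectors realizing $B$ on $\Lambda_j$ with cost less than 1. By Lemma 3.3, also fix realizations of the matrices having a single entry $+1$ or $-1$. Append these with the factors $(t_{nk})_+^{1/p}$ and $(t_{nk})_-^{1/p}$, respectively. For small $\eta_{nk}$, all norms remain below 1. Finally, give each $n$ one private coordinate that brings its norm to 1.

*Step 2: sphere parameters.* The integers $m_j$ will be fixed below, before the maps $T_j:\ell_p^{d_j(m_j+1)}\to X$ are chosen. For $y_j\in\mathbb S^{m_j}$, put
$$r_n(y,t)=\sum_{j\in\Sigma_n}a_j(n)\,T_j\Big(\frac{y_j}{\|y_j\|_p}\otimes\xi_n^j(t)\Big).$$
Tensoring with a unit vector preserves (3.10).

For a function $g(y,t)$ depending on finitely many $y_j$, consider its Walsh components
$$g^A(y,t)=\mathbb E_\sigma\,\sigma^Ag(\sigma y,t).$$
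They satisfy $g=\sum_Ag^A$ and $g^A(\sigma y,t)=\sigma^Ag^A(y,t)$. We apply this to
$$G_{nk}=\langle\nabla\Phi(r_n),r_k\rangle,\qquad P_{nl}=\langle\nabla\Phi(r_n),\varphi_l\rangle.$$

Since $\Phi$ is even, $\nabla\Phi$ is odd, and so $P_{nl}^\emptyset=0$. If $n,k$ are unlinked, $G_{nk}$ changes sign when all $y_j$ with $j\in\Sigma_n$ are reversed, and likewise for $\Sigma_k$. In that case $G_{nk}^A=0$ unless $A$ meets both $\Sigma_n$ and $\Sigma_k$. In particular, $G_{nk}^\emptyset=0$.

We impose the following equations, always with $A\ne\emptyset$:
$$\begin{cases}G_{nk}^A=0,&A\subset\Sigma_n\cup\Sigma_k,\text{ if $n,k$ are linked or $A$ meets both sets},\\ P_{nl}^A=0,&A\subset\Sigma_n,\ l\le n.\end{cases} \tag{3.11}$$
If $\max A=j$, then the supports occurring in the equation have minimum at most $j+2$. Hence only finitely many equations have $\max A=j$. Let $m_j$ be their number. It does not depend on the maps $T_j$.

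*Step 3: the sign averages.* Choose the $T_j$ by Lemma 3.2(ii), with $R=1+\sup_{j,n}a_j(n)$. We claim that, for linked $n,k$,
$$G_{nk}^\emptyset=G^0(n,k)+\pi_{nk}t_{nk}+e_{nk}(y,t), \tag{3.12}$$
where $e_{nk}\to0$ as $\tau:=\tau_{\min\Sigma_n}\to0$, uniformly in $y$, $t$ and all other choices.

Expand $r_k$ into its components. A component with $j\notin\Sigma_n$ has zero sign average. For $j\in\Sigma_n\cap\Sigma_k$, put
$$g(s)=\Phi\Big(r_n+sT_j\Big(\frac{y_j}{\|y_j\|_p}\otimes\xi_k^j\Big)\Big).$$
Let $g_0(s)$ be $F(a(n))$ with the $j$th coordinate replaced by $\|a_j(n)\xi_n^j+s\xi_k^j\|$. Then $|g-g_0|\le\tau$ on $[-1,1]$. The function $g_0$ is convex, and by (3.10),
$$g_0'(0)=\partial_jF(a(n))\big(B(n,k)+t_{nk}\big).$$
The derivatives $g'$ have a common modulus of continuity $\varpi$, coming from $\nabla\Phi$. Therefore
$$sg_0'(0)\le g_0(s)-g_0(0)\le sg'(0)+|s|\varpi(|s|)+2\tau.$$
Taking $s=\pm\sqrt\tau$ gives $|g'(0)-g_0'(0)|\le\varpi(\sqrt\tau)+2\sqrt\tau$. Multiplying by $a_j(k)$, summing over $j$ and averaging over signs proves (3.12).

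*Step 4: an exact solution.* For linked $n\ne k$, define the sign-invariant function
$$h_{nk}=\frac{\mathbf 1_{k=n-1}\,e_{nn}-e_{nk}}{\pi_{nk}}.$$
Each $\tau_j$ governs only finitely many of these functions. We may therefore choose $\tau_j\le1/4$ so that $|h_{nk}|<\eta_{nk}$ everywhere.

Apply Lemma 2.5 to the equations (3.11) with $\max A\le J$, together with the equations $t_{nk}=h_{nk}$ for $n,k\le J$, keeping all other parameters fixed. Each such finite system has a solution. The full parameter space is compact and all the equations are continuous, so they have a simultaneous solution.

At this solution, $P_{nl}=0$ for $l\le n$, and $G_{nk}=G_{nk}^\emptyset$ for all $n,k$. By (3.12) and Step 2, $G_{nk}=G^0(n,k)$ whenever $k\notin\{n-1,n\}$. The two remaining entries in row $n$ differ from those of $G^0$ by the same number $e_{nn}$. Lemma 3.7(iii) now gives (3.1). Finally, $(r_n)$ is bounded, and $\Phi(r_n)\ge F(a(n))-1/4\ge1/4$. □

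**Theorem 3.9.** *Let $E$ be a real reflexive Banach space that is not nearly Hilbertian, and let $f$ be any function satisfying Assumption 2.1. There are closed linear subspaces $C_0,C_1\subset E$ and a point $x_0$ such that the sequence (1.3) is bounded and has no strongly convergent subsequence. Algorithm 3.1 generates the same sequence.*

*Proof.* Take $(r_n)$ from Lemma 3.8 and shift its indices to start at 0. This preserves (3.1). Put
$$x_n=\nabla\Phi(r_n),\qquad\Delta_k=r_k-r_{k+1},\qquad C_i=\{x:\langle\Delta_k,x\rangle=0\text{ for all }k\equiv i\bmod2\}.$$
By (3.1), $x_n\in C_{(n+1)\bmod2}$ for every $n$. The functional $\nabla f(x_n)-\nabla f(x_{n+1})=\Delta_n$ vanishes on $C_{n\bmod2}$. Thus (2.1) gives (1.3).

For fixed $n$ and all large $k$, we have $\langle r_k,x_n\rangle=0$, whereas $\langle r_k,x_k\rangle\ge\Phi(r_k)\ge1/4$. Hence
$$\|x_k-x_n\|\ge\frac1{4\sup_m\|r_m\|},$$
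and no subsequence is Cauchy.

Moreover, $x_{n+1}\ne x_n$, since otherwise $x_n\in C_0\cap C_1$ and the sequence would be eventually constant. The two candidates in Algorithm 3.1 are $x_n$ and $x_{n+1}$, so it selects $x_{n+1}$. □

## 4. Applications to Equilibrium and Approximation Problems

The equilibrium problem for $G:E\times E\to\mathbb R$ asks for a point $x$ with $G(x,y)\ge0$ for all $y$. We first consider the scheme (1.2) on its own.

**Corollary 4.1.** *Let $E$ and $f$ be as in Theorem 3.9, and let $\lambda>0$. There are two Lipschitz monotone bifunctions $G_0,G_1$, convex in the second variable and with a common solution, such that*
$$G_i(x,y)+G_i(y,z)=G_i(x,z), \tag{4.1}$$
*and such that the iteration $x_{n+1}=\bar z_n$ from (1.2), with $\lambda_n=\lambda$, has an orbit without strongly convergent subsequences.*

*Proof.* Use the notation of Theorem 3.9. Choose $L>\sup_n\|\Delta_n\|/\lambda$, and set
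$$G_i(x,y)=L\big(\operatorname{dist}(y,C_i)-\operatorname{dist}(x,C_i)\big).$$
These bifunctions have the stated properties, and $0$ is a common solution. At a point of $C_i$, the subdifferential of $\operatorname{dist}(\cdot,C_i)$ is the unit ball of the annihilator of $C_i$. By (2.1) and induction, $y_n^i=z_n^i=proj^f_{C_i}x_n$. The iteration therefore follows the orbit of Theorem 3.9. □

By (4.1), the Bregman–Lipschitz condition of [6] holds with arbitrary positive constants. The adaptive rule of [10] leaves $\lambda_n$ constant here, because its denominator vanishes.

**Corollary 4.2.** *Let $X$ be uniformly convex, uniformly smooth and not nearly Hilbertian. Then there are closed subspaces $M_0,M_1\subset X$ for which some orbit of (1.4) has no strongly convergent subsequence.*

*Proof.* Apply Lemma 2.3 and Theorem 3.9 to $E=X^*$ and $f=\frac12\|\cdot\|^2$. Let $M_i$ be the closed span of the $\Delta_k$ with $k\equiv i\bmod2$. The gradient of $\frac12\|\cdot\|^2$ at $r_{n+1}$ annihilates $M_{n\bmod2}$. Hence $r_{n+1}$ is the point of least norm in $r_n+M_{n\bmod2}$. A convergent subsequence of $(r_n)$ would give one of $(x_n)$. □

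A *dictionary* is a set of unit vectors with dense linear span. The $X$-greedy algorithm replaces a residual $r$ by a vector of least norm among all $r-sg$, where $s\in\mathbb R$ and $g$ is in the dictionary. It is said to converge if the residuals tend to zero in norm.

**Corollary 4.3.** *Let $X$ be separable, uniformly convex, uniformly smooth and not nearly Hilbertian. For some dictionary and some initial vector, the $X$-greedy residuals exist, are uniquely determined, and have no strongly convergent subsequence.*

*Proof.* In the preceding construction, take $(\varphi_l)$ dense in $X$. Then $\langle x_n,\varphi_l\rangle=0$ for $n\ge l$. By strict convexity, $\|r_{n+1}\|<\|r_n\|$.

For each $l$, choose $k(l)$ so large that $\langle x_n,\Delta_{k(l)}\rangle=0$ for all $n<l$. For these $n$, we have $\min_s\|r_n-s\Delta_{k(l)}\|=\|r_n\|$. By continuity, there is $s_l>0$ such that $g_l=\Delta_{k(l)}+s_l\varphi_l$ is nonzero and
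$$\min_s\|r_n-sg_l\|>\|r_{n+1}\|\qquad(n<l). \tag{4.2}$$
The normalized vectors $\Delta_k$ and $g_l$ form a dictionary.

For $n\ge l$, the unique point of least norm in $r_n+M_{n\bmod2}+\mathbb R\varphi_l$ is $r_{n+1}$. In $r_n+M_{(n+1)\bmod2}+\mathbb R\varphi_l$ it is $r_n$. Both statements hold for every $n$ if $\mathbb R\varphi_l$ is omitted. Together with (4.2), they show that the greedy step from $r_n$ gives exactly $r_{n+1}=r_n-\Delta_n$. □

These conclusions apply to infinite-dimensional spaces $L_p$, $\ell_p$, $W^{k,p}$ and the Schatten classes $S_p$, for $1<p<\infty$ and $p\ne2$. They hold under every equivalent uniformly convex and uniformly smooth norm.

## 5. Examples

We show that "nearly Hilbertian" cannot be replaced by "isomorphic to a Hilbert space" in Theorem 3.9. The following criterion adapts the argument of Jones [11].

**Proposition 5.1.** *Let Assumption 2.1 hold, and let $\alpha,\beta\ge0$ with $\alpha+\beta\le2$. Suppose that for each bounded set there is $L$ such that, for $x,y$ in this set and $0<\theta\le1/4$,*
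$$\begin{aligned}\|y-x\|^2&\le L\big(|\log\theta|^\alpha D_f(y,x)+\theta\big),\\ \|\nabla f(y)-\nabla f(x)\|^2&\le L\big(|\log\theta|^\beta D_f(y,x)+\theta\big).\end{aligned} \tag{5.1}$$
*Then Algorithm 3.1 converges strongly to $x^*=proj^f_\Omega x_0$ for every finite family of closed linear subspaces.*

*Proof.* We have $D_f(x^*,x_n)-D_f(x^*,x_{n+1})=D_f(x_{n+1},x_n)$. Hence the sequence
$$s_n=\big(D_f(x_{n+1},x_n)+(n+2)^{-2}\big)^{1/2}$$
belongs to $\ell_2$. The iterates and candidates are bounded, because each projection decreases $D_f(0,\cdot)=\Phi\circ\nabla f$.

The functional $\Delta_k=\nabla f(x_k)-\nabla f(x_{k+1})$ annihilates $C_{i_k}$. For $k<m$, the farthest rule and (5.1) with $\theta=(m+2)^{-2}$ give
$$|\langle\Delta_k,x_m-x^*\rangle|=|\langle\Delta_k,x_m-z_m^{i_k}\rangle|\le2L\log(m+2)\,s_ks_m.$$
By Hardy's inequality, $\sum_{m\ge1}m^{-1}s_m\sum_{k<m}s_k<\infty$. Since $\sum1/(m\log(m+2))=\infty$, it follows that
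$$\langle\nabla f(x_0)-\nabla f(x_m),x_m-x^*\rangle\to0$$
along a subsequence. We may assume that this subsequence converges weakly. Its limit lies in $\Omega$, because $\|x_m-z_m^i\|\to0$ for every $i$.

The functional $\nabla f(x_0)-\nabla f(x^*)$ annihilates $\Omega$. Along the subsequence, we therefore obtain
$$D_f(x^*,x_m)\le\langle\nabla f(x_m)-\nabla f(x^*),x_m-x^*\rangle\to0.$$
The left side is nonincreasing in $m$, so the whole sequence converges strongly by (5.1). □

**Example 5.2.** Let $p_n=2+1/n$ and $k_n=n^{4n+2}$, so that $k_n^{1/2-1/p_n}=n$. Put
$$E=\Big(\bigoplus_{n\ge1}\ell_{p_n}^{k_n}\Big)_{\ell_2},\qquad f(x)=\frac12\sum_n\Big(\|x^{(n)}\|_{p_n}^2+n^{-2}\|x^{(n)}\|_2^2\Big).$$
The cotype 2 constant of the $n$th summand is at least $n$. Hence $E$ does not have cotype 2, and $E^*$ does not have type 2.

For $2\le p\le3$ and $x\ne0$, the second derivative of $\frac12\|\cdot\|_p^2$ at $x$ in the direction $h$ lies between
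$$\|x\|_p^{2-p}\sum_i|x_i|^{p-2}h_i^2\qquad\text{and}\qquad(p-1)\|h\|_p^2.$$
The upper bound shows that $\nabla f$ is 3-Lipschitz. Thus $\|\nabla f(y)-\nabla f(x)\|^2\le6D_f(y,x)$.

Now take $x,y$ in the $n$th summand, and put $h=y-x$ and $R=\max\{\|x\|,\|y\|\}$. Integrating the lower bound along the segment gives, for an absolute constant $c>0$,
$$D_f(y,x)\ge c\,\|h\|^2\big((\|h\|/R)^{1/n}+n^{-2}\big).$$
If $n\le|\log\theta|$, then $n^{-2}\ge|\log\theta|^{-2}$. If $n>|\log\theta|$ and $\|h\|^2>\theta R^2$, then $(\|h\|/R)^{1/n}\ge e^{-1/2}$. In all cases,
$$\|h\|^2\le L|\log\theta|^2D_f(y,x)+\theta R^2$$
for an absolute constant $L$.

Summing over $n$ proves (5.1) with $(\alpha,\beta)=(2,0)$. It also proves uniform convexity on bounded sets, so Assumption 2.1 holds. Since $D_{f^*}(\nabla f(x),\nabla f(y))=D_f(y,x)$, the function $f^*$ satisfies (5.1) with $(\alpha,\beta)=(0,2)$. Alternating Bregman projections onto two closed subspaces therefore always converge strongly in both $(E,f)$ and $(E^*,f^*)$.

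**Remark 5.3.** Theorem 3.9 gives a necessary condition. We do not know whether every nearly Hilbertian superreflexive space admits some $f$ for which (1.3) always converges. Evenness of $f$ is used in Step 2 of Lemma 3.8, and functions that are not even are not covered.
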